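# Causal Inference with Learned Treatment Features: A Sharp Threshold at 3/2 Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of one feature of a text or an image is defined by changing that feature while everything else stays fixed. Wibisono and Wang (2026) make "everything else" precise through a remainder that is orthogonal to the feature score. The remainder is then determined by the score, and the score is learned. We ask whether an accurately learned score has nearly the same causal effect as its target. For locally dependent, isotropic errors spread over any number of length scales, one number decides the answer: the *leakage* $\kappa$, a multiple of the mean square of $3/2$ derivatives of the error. The effect is consistent for all outcomes if and only if $\kappa\to0$. When $\kappa$ has a finite limit, the learned remainder acts like the true remainder together with a Brownian change-point signal about the feature. When $\kappa\to\infty$, the effect vanishes at rate $\kappa^{-2}$, with the exact constant $16\zeta(3)$, and it can have the wrong sign. This happens even when the score and its gradient converge uniformly. For kernel smoothers the critical bandwidth is $n^{-1/(d+3)}$. Wide ReLU networks sit at the critical smoothness, and their effects collapse.

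## 1 Introduction

A clinic sends appointment reminders and wants to know whether warmer wording improves attendance. Its analyst embeds each reminder as a vector and learns a warmth score. She then compares warm and cold reminders that agree in every other respect. Her score is excellent: its values are close to true warmth, and its gradient points the right way everywhere. Has she measured the effect of warmth?

**The score determines what is held fixed.** In the maximally influential feature (MIF) framework of Wibisono and Wang (2026), the other respects form the *remainder*. Their exact remainder stays constant as the treatment moves along the gradient of the score. Two reminders are therefore comparable when they lie on the same gradient line. An error in the score changes which reminders are compared.

**Why an accurate score is not enough.** A small error in the gradient barely moves the gradient lines. Conditioning on a line, however, weights each of its points by the spacing of the neighboring lines. A rough error makes this spacing fluctuate like a geometric Brownian motion. If the fluctuations are large, almost all the weight on a line falls on one short segment. Fixing the remainder then fixes warmth too, and nothing is left to compare.

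**The leakage.** We show that a single number $\kappa$ governs this process. Table 1 gives its order for three learners.

*Table 1. Leakage in dimension $d$, with noise scale $\sigma$ and smoothing length $h$.*

| Learner | Order of $\kappa$ |
|---|---|
| Kernel smoother, $n$ points per unit volume | $\sigma^2/(nh^{d+3})$ |
| Matérn error of smoothness $\nu>3/2$ | $\sigma^2$ |
| Matérn error with $\nu=3/2$, or a wide ReLU network | $\sigma^2\log(1/h)$ |
| Matérn error with $1<\nu<3/2$ | $\sigma^2h^{2\nu-3}$ |

**Contributions.**

1. We find the limiting causal contrast of a consistent learned score, and a necessary and sufficient condition for that limit to be correct.
2. We find the exact asymptotics of the collapse, without requiring the error to vanish.
3. We locate the threshold for kernel smoothers, Matérn processes and wide networks.

### 1.1 Related work

Three lines of work are closest to this one.

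**Effects of features of unstructured treatments.** Wibisono and Wang (2026) identify the feature-specific contrast. Their estimation theory assumes a mean-balance condition for every candidate score, which lets one shared remainder replace all the feature-specific ones. We study the feature-specific contrast itself. Gui and Veitch (2023) address overlap failures that arise when an adjustment representation encodes the treatment. Here the failure is created by estimation error, and it occurs even when the target feature is independent of its remainder. Timilsina et al. (2026) study content–style identification under exact and approximate Jacobian orthogonality. Our orthogonality is always exact.

**Estimated gradient lines.** Koltchinskii et al. (2007), Arias-Castro et al. (2016) and Arias-Castro and Qiao (2026) give consistency and inference for the location of estimated integral curves. A causal contrast depends on the conditional law along those curves, which can be wrong when their locations are right.

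**Random flows and change points.** Kesten and Papanicolaou (1979) prove a diffusion limit for a particle in a weak random field with a mean drift. Falkovich and Fouxon (2004) express mean volume contraction through correlations of the divergence, and our $\kappa$ has this form. Ruelle and Wilkinson (2001) show that contraction can make conditional measures on a foliation atomic. Colombo et al. (2026) study multiscale, finite-range random velocity fields. They prove well-posedness away from zeros above Hölder exponent $1/2$, and give ill-posed examples below it. That is our exponent, applied to the gradient, so the exponent itself is not new to random flows. We add the law of the Jacobian and of the conditional measures, including at and below that exponent. The limit experiment is that of Ibragimov and Has'minskii (1981), and its risk $16\zeta(3)$ was computed by Rubin and Song (1995).

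### 1.2 Organization of the paper

Section 2 states and interprets the results. Section 3 applies them to three learners, and Section 4 concludes. The proofs are in the supplementary materials.

## 2 Causal inference with a learned feature

### 2.1 Setup, exact remainders, and the causal query

**Treatments and outcomes.** We work within one context and suppress the covariates. The treatment is $A\in\mathbb R^d$, with $d\ge2$. Under consistency and unconfoundedness, $\mu(a)=\mathbb E\,Y(a)=\mathbb E(Y\mid A=a)$.

**Scores and exact remainders.** A logit $g$ defines the score $f=\epsilon+(1-2\epsilon)/(1+e^{-g})$, where $0<\epsilon<1/2$. An exact remainder $R_g=r_g(A)$ has a Jacobian of rank $d-1$ that annihilates $\nabla f$, and its level sets are connected (Wibisono and Wang, 2026, Appendix B). Its level sets are therefore the gradient lines of $g$. The variance-weighted causal contrast, which the MIF maximizes, is
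$$
\mathcal D(g)=\mathbb E\big[f(A)\{Y-\mathbb E(Y\mid R_g)\}\big]=\mathbb E\operatorname{Cov}\{f(A),\mu(A)\mid R_g\}.
$$
When $g$ is random, these expectations are over a new unit, with $g$ held fixed.

**Assumption 1 (Regular target).** The treatment has a compactly supported Lipschitz density $p$, and $\mu\in C^1$. The target logit $g_0\in C^\infty(\mathbb R^d)$ has bounded first and second derivatives, and $|\nabla g_0|\ge3c$ for some $c>0$.

Put $V=\sup|\nabla g_0|+2c$ and $T=1+c^{-2}\max_{\operatorname{supp}p}|g_0|$. Fix a closed ball $\Omega$ containing every point within distance $V(T+2)$ of $\operatorname{supp}p$. Call $g\in C^2(\Omega)$ *admissible* if
$$\sup_\Omega|\nabla g-\nabla g_0|\le c.$$
Every admissible logit has an exact remainder near $\operatorname{supp}p$: label each gradient line by the unique point where it crosses $\{g_0=0\}$.

### 2.2 Learned scores and their leakage

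We describe the learning error as a sum of independent local contributions at the length scales $h_j=2^{-j}$, $j\ge0$. Throughout, $\Delta$ is the Laplacian and $\mathbf e$ is a unit vector.

**Assumption 2 (Local, isotropic error).** The learned logits are $g_n=m_n+\xi$, where $\xi=\sum_j\xi_j$ is a finite sum of *layers*
$$
\xi_j(a)=\delta_jh_jZ_j(a/h_j),\qquad Z_j=\sum_{z\in\mathbb Z^d}Z_{jz}.
$$
The numbers $\delta_j\ge0$, the fields $Z_{jz}$ and the number of layers may depend on $n$. The function $m_n$ is independent of these fields, and $\|m_n\|_{C^2(\Omega)}=O_P(1)$. The following hold with constants $r_0,C_0,C_q$ and $\alpha\in(0,1/2]$ that do not depend on $n,j,z$.

(a) The $Z_{jz}$ are independent and centered, $Z_{jz}$ is supported within distance $r_0$ of $z$, and $\mathbb E\|Z_{jz}\|_{C^4}^q\le C_q$ for every $q\geq 1$.

(b) There is an isotropic covariance function $\mathcal K_j\in C^4$, vanishing beyond distance $2r_0$, such that $\mathbb E\{Z_j(x)Z_j(x')\}-\mathcal K_j(x-x')$ has $C^4$ norm at most $C_0h_j^\alpha$.

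(c) We have $\delta_j\le C_0h_j^\alpha$ and $\sum_j\delta_j^2/h_j\le C_0(1+\kappa_n)$, where the *leakage* is
$$
\kappa_n=\sum_jk_j,\qquad k_j=\frac{\delta_j^2}{h_j}\int_{\mathbb R}\Delta^2\mathcal K_j(u\mathbf e)\,du\ \ge0 .
$$

Here $\delta_j$ is the size of the gradient error at scale $h_j$. The error need not be Gaussian. Suppose (b) holds with no discrepancy and $\xi$ has covariance $\int e^{ik\cdot x}\Sigma(k)\,dk$. Then Fourier inversion and polar coordinates give
$$
\kappa=\int_{\mathbb R}\operatorname{Cov}\{\Delta\xi(0),\Delta\xi(u\mathbf e)\}\,du=2\pi c_d\int|k|^3\,\Sigma(k)\,dk,\qquad c_d=\frac{|\mathbb S^{d-2}|}{|\mathbb S^{d-1}|}. \tag{1}
$$
Thus $\kappa$ is a multiple of the variance of $(-\Delta)^{3/4}\xi$.

### 2.3 The causal contrast of a consistent score

Let $f_0$ and $R_0$ be the target's score and remainder. Let $\gamma^0$ solve $\dot\gamma^0=\nabla g_0(\gamma^0)$, starting on $\{g_0=0\}$, and give the point $\gamma^0_t$ the coordinate
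$$\tau(\gamma_t^0)=\int_0^t|\nabla g_0(\gamma^0_u)|^{-1}du.$$
Given $R_0$, the coordinate $\tau(A)$ is a strictly increasing function of $f_0(A)$. For an independent two-sided Brownian motion $B$, define
$$
S(x)=\sqrt\kappa\,B(x)-\frac\kappa2\big\{|x-\tau(A)|-|\tau(A)|\big\},\qquad |x|\le T/c .
$$
The drift of this signal changes sign at $\tau(A)$. Put
$$
\mathcal D_\kappa=\mathbb E\operatorname{Cov}\{f_0(A),\mu(A)\mid R_0,S\},\qquad \mathcal D_\infty=0 .
$$
In particular, $\mathcal D_0=\mathcal D(g_0)$.

**Proposition 1 (Limit of the learned contrast).** *Under Assumptions 1 and 2, suppose that $m_n\to g_0$ in $C^2(\Omega)$ in probability and that $\delta_j\to0$ for each fixed $j$. Then $g_n\to g_0$ in $C^1(\Omega)$ in probability, so $g_n$ is admissible with probability tending to one. If $\kappa_n\to\kappa_*\in[0,\infty]$, then*
$$\mathcal D(g_n)\overset p\longrightarrow\mathcal D_{\kappa_*}.$$
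*Moreover, $\mathcal D(g_n)\to\mathcal D(g_0)$ in probability for every $\mu\in C^1$ if and only if $\kappa_n\to0$.*

The proof is in Appendix C. The analyst means to hold $R_0$ fixed. In the limit she also holds fixed a noisy measurement of warmth, whose precision increases with $\kappa_*$. No other aspect of the learning error matters.

### 2.4 The exact rate of collapse

The next result does not require a consistent score. Define
$$
\mathcal N(g)=\mathbb E\big\{|\nabla g(A)|^4\,\nabla f(A)\cdot\nabla\mu(A)\big\},
$$
which is uniformly bounded over admissible $g$.

**Proposition 2 (Collapse).** *Under Assumptions 1 and 2, if $\kappa_n\to\infty$, then for every $\varepsilon>0$,*
$$
\mathbb P\Big(g_n\text{ is admissible and }\big|\kappa_n^2\,\mathcal D(g_n)-16\zeta(3)\,\mathcal N(g_n)\big|\ge\varepsilon\Big)\longrightarrow0,
$$
*where $\zeta(3)=\sum_{k\ge1}k^{-3}$. On the event of admissibility, $\mathbb E\operatorname{Var}\{f_n(A)\mid R_{g_n}\}=O_P(\kappa_n^{-2})$.*

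The proof is in Appendix D. The inner product $\nabla f\cdot\nabla\mu$ is the first-order gain from nudging a reminder along the score. A comparison of warm and cold reminders thus degenerates into a small multiple of a weighted nudging gain.

### 2.5 Interpreting the learned contrast

**Held-out validation does not detect the collapse.** Take $g_0(a)=a_1$, with $A_1$ independent of the other coordinates. The target satisfies mean balance with a constant shared remainder. In the setting of Proposition 1, the shared-remainder objective $\operatorname{Cov}\{f_n(A),Y\}$ converges to $\mathcal D(g_0)$ whatever the leakage. Yet $\mathcal D(g_n)\to0$ when $\kappa_n\to\infty$. Balance would make $\mathbb E\{f_n(A)\mid R_{g_n}\}$ constant, whereas Proposition 2 shows that it is nearly $f_n(A)$.

**The sign can reverse.** In the same example, let $A_1$ be symmetric with support $[-2,-1]\cup[1,2]$. Let $\mu$ be an odd function of $a_1$ that equals $3-a_1$ on $[1,2]$. Then $\mathcal D(g_0)>0>\mathcal N(g_0)$. If $\kappa_n\to\infty$, the learned contrast is negative with probability tending to one.

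## 3 Studies of three learners

Assumption 1 holds throughout this section. Let $\varphi$ be a smooth radial probability density supported in the unit ball, and put $\varphi_h=h^{-d}\varphi(\cdot/h)$. The proofs are in Appendix E.

### 3.1 Study I: Kernel smoothing

**Setup.** An experiment records $Y_x=g_0(x)+\varepsilon_x$ at the points $x\in n^{-1/d}\mathbb Z^d$ near $\Omega$. The errors are i.i.d. with a fixed centered law that has variance $\sigma^2>0$ and all moments. The learned logit is $g_n(a)=n^{-1}\sum_x\varphi_h(a-x)Y_x$, where $h$ is a constant multiple of $n^{-s}$ and $0<s<1/(d+2)$.

**Corollary 1 (Critical bandwidth).** *Propositions 1 and 2 apply with*
$$
\kappa_n=\frac{\sigma^2c_\varphi}{nh^{d+3}},\qquad c_\varphi=\int_{\mathbb R^{d-1}}\Big\{\int_{\mathbb R}\Delta\varphi(u,y)\,du\Big\}^2dy>0 .
$$
*The contrast is consistent if $s<1/(d+3)$ and tends to zero if $s>1/(d+3)$. At equality it tends to $\mathcal D_\kappa$, where $\kappa$ is the constant value of $\kappa_n$.*

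The threshold lies strictly between the exponent $1/(d+4)$ for estimating the Hessian and the exponent $1/(d+2)$ for estimating the gradient.

### 3.2 Study II: Gaussian process errors

**Setup.** Let $G_\nu$ be the centered Gaussian field with spectral density $(1+|k|^2)^{-\nu-d/2}$, where $\nu>1$. Put $g=g_0+\sigma\varphi_h*G_\nu$, with $0<h\le1$.

**Corollary 2 (Critical smoothness).** *If $\nu>3/2$, then $\mathcal D(g)\to\mathcal D(g_0)$ in probability as $\sigma\to0$, uniformly in $h$. If $\nu\le3/2$, then Proposition 2 applies as $h\to0$, for every fixed $\sigma>0$, with the leakage in Table 1.*

### 3.3 Study III: Wide networks

**Setup.** Round the corner of the ReLU by setting $\operatorname{relu}_h(u)=\int(u-hz_1)_+\varphi(z)\,dz$. For a fixed smooth function $m_0$, let
$$
g_{n,h}(a)=m_0(a)+\frac\sigma{\sqrt n}\sum_{i=1}^ns_i\operatorname{relu}_h(w_i\cdot a-b_i).
$$
The parameters $s_i,w_i,b_i$ are independent and uniform on $\{\pm1\}$, $\mathbb S^{d-1}$ and $[-b_0,b_0]$. We assume $\sigma>0$ and $|a|\le b_0-2$ on $\Omega$. If $m_0=g_0$ and $\sigma$ is small, wide networks are admissible with probability close to one.

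**Corollary 3 (ReLU networks are critical).** *Let $\kappa_h=c_d\sigma^2b_0^{-1}\log(1/h)$. For every $\varepsilon>0$,*
$$
\lim_{h\to0}\limsup_{n\to\infty}\mathbb P\Big(g_{n,h}\text{ is admissible and }\big|\kappa_h^2\,\mathcal D(g_{n,h})-16\zeta(3)\,\mathcal N(g_{n,h})\big|\ge\varepsilon\Big)=0 .
$$
*The same holds for any parameter laws whose Kullback–Leibler divergence from the initialization law is bounded uniformly in $n$ and $h$.*

The last statement covers the Gibbs posterior for the empirical MIF objective on a fixed data set, because that objective is bounded.

## 4 Discussion

Learning a feature with an exact remainder means learning a causal estimand. For the errors studied here, that estimand is stable exactly when $3/2$ derivatives of the error vanish in mean square. Formula (1) tells the analyst how much smoothing this takes.

The results are asymptotic and keep the dimension fixed. The network rate is logarithmic, and Corollary 3 does not cover arbitrary gradient training. A contrast with a remainder chosen in advance does not suffer this collapse. Without mean balance, however, it measures a bundled intervention, as Wibisono and Wang point out.

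# Supplementary Materials

## A Conditioning on a gradient line

**Lemma 1.** *Let $g$ be admissible and $p(a)>0$. Let $\dot\gamma=\nabla g(\gamma)$ with $\gamma_0=a$, and let $P_a$ be the law on $[-T,T]$ with density proportional to*
$$p(\gamma_t)\exp\int_0^t\Delta g(\gamma_u)\,du .$$
*The conditional law of $A$ given $R_g=r_g(a)$ is the image of $P_a$ under $t\mapsto\gamma_t$. Hence*
$$\mathcal D(g)=\int H_g(a)p(a)\,da,\qquad H_g(a)=\operatorname{Cov}_{P_a}\{f(\gamma_t),\mu(\gamma_t)\},$$
*and $\mathcal D$ is continuous on the admissible subset of $C^2(\Omega)$.*

*Proof.* Along a gradient line, $g_0$ increases at rate at least $3c^2$. The line through $a$ therefore crosses $\{g_0=0\}$ exactly once and misses $\operatorname{supp}p$ for $|t|>T$. The crossing point $r$ and the time $t$ since crossing are $C^1$ coordinates near $\operatorname{supp}p$. By Liouville's formula, the volume element in these coordinates is a positive function of $r$ times $\exp\int_0^t\Delta g$. Moving the time origin to $a$ changes only the normalizing constant. Continuity follows from continuous dependence for ODEs and bounded convergence. ∎

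## B The log-Jacobian along a learned gradient line

We treat two cases together. **Case I** is the setting of Proposition 1 with $\kappa_*<\infty$. **Case II** is $\kappa_n\to\infty$. The plan is to evaluate each layer at a straight-line forecast of the path. This produces a martingale, and the forecast error produces the drift.

We use two standard results for martingale differences $d_i$, with $\mathbb E_i$ denoting expectation given the past (Hall and Heyde, 1980, Chapters 2 and 3). First, for $q\ge2$,
$$
\mathbb E\Big|\sum d_i\Big|^q\le C\Big\{\mathbb E\Big(\sum\mathbb E_id_i^2\Big)^{q/2}+\sum\mathbb E|d_i|^q\Big\}. \tag{2}
$$
Second, for an array with $\sum\mathbb E_id_i^2\to s^2$, a constant, and $\sum\mathbb E_id_i^4\to0$, both in probability, $\sum d_i$ converges in law to a centered normal with variance $s^2$.

### B.1 Preliminaries

**Reductions.** Fix $L>3Vr_0/(2c^2)$, which implies $cL\ge2r_0$, and put $L'=V^2L/c^2$. Choose $j_0$ so that
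$$L'h_{j_0}\le1,\qquad Lh_{j_0}V^2\sup\|\nabla^2g_0\|\le c^2.$$
Move the layers $j<j_0$ into $m_n$. This preserves the assumptions and changes $\kappa_n$ by $o(1)$ in Case I and $O(1)$ in Case II.

By conditioning, we may take $m_n$ deterministic and bounded in $C^2$, with $m_n\to g_0$ in Case I. Indeed, convergence along every such sequence implies the required uniformity. We now drop the index $n$. Constants $C$ do not depend on $n$, on the layer or on the starting point, and $\|\cdot\|_q$ is the $L^q$ norm.

**Sums over scales.** Put $\bar\kappa=1+\kappa$, $e_j=\delta_j^2/h_j$, $\beta=\alpha/4$, $\eta=\alpha/12$, and
$$
\theta=\sum_j(e_j/\bar\kappa)^{1/2}h_j^\beta,\qquad b(r)=\sum_j\delta_j\min(1,r/h_j).
$$
Assumption 2 gives $k_j\le Ce_j$ and $\delta_j\le C\min(h_j^\alpha,\sqrt{\bar\kappa h_j})$. It also gives $e_j/\bar\kappa\le C\min\{1,(\bar\kappa h_j)^{-1}\}\le C(\bar\kappa h_j)^{-\beta}$. Summing geometric series,
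$$
b(r)\le C\min(r^\alpha,\sqrt{\bar\kappa r}),\qquad\theta\le C\bar\kappa^{-\beta/2}. \tag{3}
$$
In Case I, $\theta\to0$ and $\sup_rb(r)\to0$ by dominated convergence.

**Pathwise bounds.** Let $M=1+\max_jh_j^\eta\|Z_j\|_{C^4(\Omega/h_j)}$. For $q>d/\eta$ we have $\mathbb EM^q\le C+C\sum_jh_j^{q\eta-d}\le C$. On $\Omega$,
$$
|\nabla^k\xi_j|\le CM\delta_jh_j^{1-k-\eta}\qquad(0\le k\le4). \tag{4}
$$
Define $v=\nabla g_0+\Pi(\nabla g-\nabla g_0)$, where $\Pi$ is the projection onto the ball of radius $2c$. Then $c\le|v|\le V$ and $v\cdot\nabla g_0\ge3c^2$. If $g$ is admissible, then $v=\nabla g$. Summing (4) over layers shows that $\nabla g$, $\nabla g_0$ and $v$ have the modulus of continuity
$$
\omega(r)=CM\min\big(r^{\alpha-\eta},\ \bar\kappa^{1/2}r^{1/2-\eta}\big). \tag{5}
$$

**The path and its forecasts.** Fix $a\in\operatorname{supp}p$. Let $\dot\gamma=v(\gamma)$ with $\gamma_0=a$, for $|t|\le T+1$, and write $v_t=v(\gamma_t)$. We give definitions for $t\ge0$. Those for $t<0$ are obtained by replacing $(g,g_0)$ with $(-g,-g_0)$, which reverses time and preserves the assumptions.

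For $Lh_j\le t\le T$ and $s=t-Lh_j$, define the forecast $y_j(t)=\gamma_s+Lh_jv_s$. Then
$$
|\gamma_t-y_j(t)|\le Ch_j\min\{1,\omega(h_j)\}. \tag{6}
$$
Let $\rho=|g_0-g_0(a)|$. This function is $V$-Lipschitz, and $\rho(\gamma_t)$ increases in $|t|$ at rate at least $3c^2$. Taylor's formula and the choice of $j_0$ give $\rho(y_j(t))\ge\rho(\gamma_s)+2c^2Lh_j$.

**Ordering the noise.** For $i=(j,z)$, call $\chi_i=\delta_jh_jZ_{jz}(\cdot/h_j)$ a *bump*. It is supported in the closed ball $B_i$ with center $h_jz$ and radius $r_0h_j$. Only the finitely many bumps whose balls meet $\Omega$ matter. Put $\lambda_i=\rho(h_jz)-2Vr_0h_j$. On $B_i$ we have $\lambda_i<\rho\le\lambda_i+3Vr_0h_j$, which gives two facts.

* **(F1)** Up to and including the times when $\rho$ reaches $\lambda$, the path and the values of $\nabla g$ on it are determined by the bumps with $\lambda_i<\lambda$.
* **(F2)** If $i$ belongs to layer $j$ and $y_j(t)\in B_i$, then $\lambda_i>\rho(\gamma_{t-Lh_j})$.

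**The decomposition.** Let $I_s$ indicate that $|\nabla g-\nabla g_0|\le c$ at $\gamma_s$. Put $D_j(t)=\Delta\xi_j(\gamma_t)-\Delta\xi_j(y_j(t))$ and
$$
U_j(t)=\begin{cases}\Delta\xi_j(\gamma_t)+k_j/(2|v_t|),&t<Lh_j,\\[2pt] I_{t-Lh_j}\{D_j(t)+k_j/(2|v_t|)\},&t\ge Lh_j.\end{cases}
$$
Define
$$
N_t=\sum_j\int_0^t\mathbf 1\{u\ge Lh_j\}\,\Delta\xi_j(y_j(u))\,du,\qquad \mathcal E_t=\sum_j\int_0^tU_j(u)\,du,
$$
$$
\Lambda_t=N_t+\mathcal E_t-\frac\kappa2\Big|\int_0^t\frac{du}{|v_u|}\Big| .
$$
These processes are defined whether or not $g$ is admissible. If it is, then $\Lambda_t=\int_0^t\Delta\xi(\gamma_u)\,du$ for all $|t|\le T$.

### B.2 The drift

**Lemma 2.** *For $q\ge2$ and $t,t+r\in[-T,T]$ with $r>0$,*
$$\|\mathcal E_{t+r}-\mathcal E_t\|_q\le C\big\{\theta\sqrt{\bar\kappa r}+\theta\bar\kappa r+b(r)\big\}.$$

*Proof.* It suffices to treat positive times. Fix $j$ and write $h=h_j$ and $\delta=\delta_j$. For $u<Lh$, the path stays in a fixed ball of radius $VLh$, which meets boundedly many balls of layer $j$. Hence $\|U_j(u)\|_q\le C\delta/h$. Summed over $j$, these times contribute at most $Cb(r)$.

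*Step 1: conditioning.* Let $\mathcal I_s=\{i:\lambda_i<\rho(\gamma_s)\}$. Let $\mathcal G_s$ be generated by $\mathcal I_s$, the bumps it indexes, and all bumps outside layer $j$. By (F1), this is a filtration to which $\gamma_s$, $v_s$ and $I_s$ are adapted.

For each possible value $\mathcal I$, the event $\{\mathcal I_s=\mathcal I\}$ depends only on the bumps in $\mathcal I$. To see this, apply (F1) with $\lambda$ the smallest $\lambda_i$ outside $\mathcal I$. Given $\mathcal G_s$, the remaining bumps of layer $j$ are therefore independent and have their original laws.

Now let $t=s+Lh$ and $y=y_j(t)$. By (F2), every bump of layer $j$ whose ball contains $y$ is one of these remaining bumps. Also $U_j(t)$ is $\mathcal G_{s+L'h}$-measurable, because $\rho(y)$ and $\rho(\gamma_t)$ are at most $\rho(\gamma_s)+V^2Lh\le\rho(\gamma_{s+L'h})$.

*Step 2: expansion.* Suppose $I_s=1$, and put $\hat\gamma_u=\gamma_s+(u-s)v_s$. For $u\in[s,t]$,
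$$
|\gamma_u-\hat\gamma_u|\le Ch\omega(h),\qquad |v_u-\nabla g(\gamma_u)|\le\{C\omega(h)-c\}_+\le C\omega(h)^2 .
$$
Integrating the ODE gives
$$
\gamma_t-y=\int_s^t\nabla\xi_j(\hat\gamma_u)\,du+w+O\big(h\omega(h)^2+h\,\omega(h\omega(h))\big),
$$
where $w=\int_s^t\{\nabla(g-\xi_j)(\hat\gamma_u)-v_s\}\,du$ is $\mathcal G_s$-measurable. Taylor's formula, (4) and (6) now give
$$
D_j(t)=\nabla\Delta\xi_j(y)\cdot\Big\{w+\int_s^t\nabla\xi_j(\hat\gamma_u)\,du\Big\}+O\Big(M\delta h^{-1-\eta}\big\{\omega(h)^2+\omega(h\omega(h))\big\}\Big). \tag{7}
$$
Using each bound in (5) once,
$$
\omega(h)^2\le CM^2\bar\kappa^{1/2}h^{1/2+\alpha-2\eta},\qquad \omega(h\omega(h))\le CM^2\bar\kappa^{1/2}h^{(1+\alpha-\eta)(1/2-\eta)} .
$$
Both exponents are at least $1/2+\alpha/2-2\eta$. Since $\delta=\sqrt{e_jh}$, the error in (7) is at most $CM^3\sqrt{e_j\bar\kappa}\,h^\beta$.

*Step 3: conditional mean.* By Step 1, the term of (7) containing $w$ has conditional mean zero. In the other term, only products of a bump with itself survive. Its conditional mean is thus the unconditional covariance, evaluated at the $\mathcal G_s$-measurable points $y$ and $\hat\gamma_u$. By Assumption 2(b) and $L|v_s|\ge2r_0$, this equals
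$$
-\frac{\delta^2}{h^2}\int_0^{Lh}\big\{\Delta^2\mathcal K_j(uv_s/h)+O(h^\alpha)\big\}\,du=-\frac{k_j}{2|v_s|}+O(e_jh^\alpha).
$$
Replacing $v_s$ by $v_t$ costs at most $Ce_j\omega(h)$. Since $e_j\le C\bar\kappa$,
$$\|\mathbb E\{U_j(t)\mid\mathcal G_s\}\|_q\le C\sqrt{e_j\bar\kappa}\,h^\beta .$$
Integrated over time and summed over $j$, these means contribute at most $C\theta\bar\kappa r$.

*Step 4: fluctuations.* By (4) and (6), $\|U_j(t)\|_q\le C\sqrt{e_j/h}\,h^\beta$. By Step 1, the variables $U_j(t)-\mathbb E\{U_j(t)\mid\mathcal G_{t-Lh}\}$ are martingale differences along any progression of times with spacing $L'h$. Apply (2) along each progression and integrate over its offset. The integral over an interval of length $r\ge L'h$ then has norm at most
$$C\sqrt{hr}\,\sqrt{e_j/h}\,h^\beta=C\sqrt{e_jr}\,h^\beta.$$
For $r<L'h$, the triangle inequality gives the same bound. The sum over $j$ is at most $C\theta\sqrt{\bar\kappa r}$. ∎

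### B.3 The martingale

Order the bumps of all layers by increasing $\lambda_i$, breaking ties deterministically. Let $\psi$ be a step function with bounded values and boundedly many jumps, supported in a subinterval of $[-T,T]$ of length at most $r$. It may depend on the bumps with $\lambda_i<0$. Put $\psi_j(u)=\psi(u)\mathbf 1\{|u|\ge Lh_j\}$. Then
$$\int\psi\,dN=\sum_id_i,\qquad d_i=\int\psi_j(u)\,\Delta\chi_i(y_j(u))\,du\quad\text{for }i=(j,z).$$

**Lemma 3.** *The $d_i$ are martingale differences. For $q\ge2$,*
$$
\sum_i\mathbb E_i|d_i|^q\le C\bar\kappa r\,b(r)^{q-2},\qquad
\Big|\sum_i\mathbb E_id_i^2-\kappa\int\frac{\psi(u)^2}{|v_u|}\,du\Big|\le C\{M\theta\bar\kappa r+b(r)\}.
$$

*Proof.* Let $\mathcal T_i=\{u:\psi_j(u)\ne0,\ y_j(u)\in B_i\}$. By (F2), it is empty if $\lambda_i\le0$. Otherwise, by (F1) and (F2), earlier bumps determine $\mathcal T_i$ and the values of $\psi_j$ and $y_j$ on it. Hence $\mathbb E_id_i=0$.

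Write $h=h_j$. By (6) and the growth of $g_0$ along the path, $\mathcal T_i$ has diameter at most $C_1h$, where we may take $C_1\ge L$. The balls of one layer have bounded overlap, so $\sum_z|\mathcal T_{(j,z)}|\le Cr$. Therefore
$$
\sum_z\mathbb E_i|d_i|^q\le C(\delta_j/h)^q\min(h,r)^{q-1}r\le Ce_jr\,b(r)^{q-2}. \tag{8}
$$
Summing over $j$ proves the first bound.

For the second bound, let $\Gamma_j(x,x')=\mathbb E\{\Delta\xi_j(x)\Delta\xi_j(x')\}$. Then
$$\sum_z\mathbb E_id_i^2=\iint\psi_j(u)\psi_j(u')\,\Gamma_j(y_j(u),y_j(u'))\,du'\,du .$$
The function $\Gamma_j$ is bounded by $Ce_j/h$ and has Lipschitz constant $Ce_j/h^2$. The integrand vanishes unless $|u-u'|\le C_1h$, and in that case
$$y_j(u')-y_j(u)=(u'-u)v_u+O(h\omega(h)).$$
If $u$ is farther than $2C_1h$ from zero and from the jumps of $\psi$, Assumption 2(b) shows that the integral over $u'$ equals
$$\psi(u)^2\{k_j/|v_u|+O(Me_jh^\beta)\}.$$
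The other values of $u$ contribute at most $Ce_j\min(h,r)\le C\delta_j\min(1,r/h)$ to the discrepancy. Sum over $j$ and use $\sum_je_jh_j^\beta\le C\theta\bar\kappa$. ∎

Lemmas 2 and 3, with (2) and (3), give
$$
\|N_t-N_{t'}\|_q+\|\mathcal E_t-\mathcal E_{t'}\|_q\le C(x^{1/2}+x^{1-\beta/2}),\qquad x=\bar\kappa|t-t'| . \tag{9}
$$
Here we used $x\le2T\bar\kappa$ to bound $\theta x$ by $Cx^{1-\beta/2}$.

### B.4 The Brownian limit

In Case I, let $\Xi^a(t)=\Lambda_t$ on $[-T,T]$. Let $\gamma^0$ now denote the gradient flow of $g_0$ started at $a$, and put $\tau_t=\tau(\gamma_t^0)-\tau(a)$. In Case II, let $\Xi^a(x)=\Lambda_{x|v_0|/\kappa}$ on a fixed interval $[-x_1,x_1]$.

**Lemma 4.** *In the uniform topology, $\Xi^a$ converges in law to $B(\kappa_*\tau_t)-\kappa_*|\tau_t|/2$ in Case I, and to $B(x)-|x|/2$ in Case II. For almost every pair $(a,a')$, the processes $\Xi^a$ and $\Xi^{a'}$ converge jointly to independent limits.*

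*Proof.* Tightness follows from (9) and Kolmogorov's criterion. In Case II, first rescale time by $\kappa$ and then use $c\le|v_0|\le V$. On the same time scales, $\mathcal E$ is tight and tends to zero pointwise by Lemma 2. It therefore tends to zero uniformly in probability.

In Case I, (4) gives $\|\xi\|_{C^1(\Omega)}\le CM\sum_j\delta_jh_j^{-\eta}\to0$ in probability. By Gronwall's inequality, $\gamma\to\gamma^0$ and $v_u\to\nabla g_0(\gamma_u^0)$ uniformly in probability. In Case II, $|v_u-v_0|\le\omega(C/\kappa)\to0$ in probability on the relevant interval. This identifies the limiting drift.

A linear combination of values of $N$ at the relevant times has the form $\int\psi\,dN$. Here $r=2T$ in Case I and $r=2Vx_1/\kappa$ in Case II. In the latter case $\psi$ depends on $v_0$, which is allowed by (F1). In both cases $\bar\kappa r=O(1)$, $b(r)\to0$ and $\theta\to0$. Lemma 3 and the martingale central limit theorem give the stated finite-dimensional limits.

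It remains to prove independence. Fix $j_1$ and let $\mathcal C$ be generated by the bumps of the layers $j<j_1$. By (8), these layers contribute $o(1)$ to the conditional variance and $o_P(1)$ to $\int\psi\,dN$. The other $d_i$ remain martingale differences, with the same conditional moments, when $\mathcal C$ is added to the filtration. The same limit therefore holds conditionally on any events in $\mathcal C$ whose probabilities stay away from zero. It follows that, for bounded continuous $\Phi$, $\mathbb E\{\Phi(\Xi^a)\mid\mathcal C\}$ converges in probability to the mean of $\Phi$ under the limit law.

Since $d\ge2$, almost every pair $(a,a')$ lies on two different gradient lines of $g_0$. Take disjoint compact neighborhoods $O$ and $O'$ of the two arcs $\gamma^0[-T,T]$. Choose $j_1$ so large that no ball of a layer $j\ge j_1$ meets both. By (6), we can also ensure that the relevant part of each path, and its forecasts for $j\ge j_1$, stay in the corresponding neighborhood with probability tending to one.

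On that event, $\Xi^a$ is unchanged if we delete the bumps with $j\ge j_1$ whose balls miss $O$. The same holds for $\Xi^{a'}$ and $O'$. The two modified processes are independent given $\mathcal C$, which proves the claim. ∎

## C Proof of Proposition 1

Convergence in $C^1$ follows from (4), as above. The case $\kappa_*=\infty$ follows from Proposition 2, which is proved independently in Appendix D. Assume Case I.

**Convergence.** For $p(a)>0$, let $P_a^0$ be the law in Lemma 1 for $g_0$. For $w\in C[-T,T]$, let $\Phi_a(w)$ be the covariance of $f_0(\gamma_t^0)$ and $\mu(\gamma_t^0)$ under the law proportional to $e^{w(t)}P_a^0(dt)$. This functional is continuous and uniformly bounded.

When $g$ is admissible, $P_a$ has density proportional to
$$p(\gamma_t)\exp\Big\{\int_0^t\Delta m(\gamma_u)\,du+\Xi^a(t)\Big\}.$$
We have $\gamma\to\gamma^0$, $f\to f_0$ and $\Delta m\to\Delta g_0$ uniformly in probability, and $\Xi^a$ is tight. Hence $H_g(a)-\Phi_a(\Xi^a)\to0$ in probability. Bounded convergence gives
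$$\mathcal D(g)=\int\Phi_a(\Xi^a)\,p(a)\,da+o_P(1).$$
By Lemma 4, the variance of this integral tends to zero, and its mean tends to
$$\int\mathbb E\,\Phi_a\big(B(\kappa_*\tau_\cdot)-\kappa_*|\tau_\cdot|/2\big)\,p(a)\,da. \tag{10}$$

**Identification of the limit.** If $\kappa_*=0$, then (10) is $\mathcal D(g_0)$. Otherwise, the Cameron–Martin formula shows that the likelihood of $\tau(A)=x$ based on $S$ is proportional to
$$\exp\Big\{\tfrac12\int\operatorname{sign}(x-u)\,dS(u)\Big\}\ \propto\ e^{S(x)}.$$
Given $A=a$, the process $S(\tau(a)+\tau_t)-S(\tau(a))$ has the law appearing in (10). By Bayes' rule, (10) equals $\mathcal D_{\kappa_*}$.

**Necessity.** Suppose $\kappa_n\not\to0$. Pass to a subsequence with limit $\kappa_*\in(0,\infty]$, and take $\mu=f_0$. By Lemma 1, $f_0(A)$ is nondegenerate given $R_0$, so $\mathcal D_0>0=\mathcal D_\infty$. For finite $\kappa_*$,
$$\mathcal D_0-\mathcal D_{\kappa_*}=\mathbb E\operatorname{Var}\big[\mathbb E\{f_0(A)\mid R_0,S\}\mid R_0\big].$$
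The statistic $S(T/c)-S(-T/c)$ equals $\kappa_*\tau(A)$ plus independent noise. It has positive covariance with $f_0(A)$ given $R_0$, so the last display is positive. ∎

## D Proof of Proposition 2

Fix $a$ with $p(a)>0$. We use the time variable $x=\kappa t/|v_0|$ and regard $P_a$ as a law for $x$.

**Tails.** Put
$$Q=1+\sup_{|t|\le T}\frac{|N_t+\mathcal E_t|}{(1+\kappa|t|)^{1-\beta/4}}.$$
By (9) and Kolmogorov's continuity estimate, the supremum of $|N_t+\mathcal E_t|$ over $k\le\kappa|t|\le k+1$ has $L^q$ norm at most $C(1+k)^{1-\beta/2}$. Summing over $k$ with $q>4/\beta$ shows that every moment of $Q$ is bounded, uniformly in $a$ and $n$.

Suppose $g$ is admissible, and let $c_1=c/(2V)$. Then
$$\int_0^t\Delta g(\gamma_u)\,du\le CQ(1+|x|)^{1-\beta/4}-c_1|x|,$$
and the left side is at least $-CQ$ for $|x|\le1$. Since $p$ is Lipschitz, $p(\gamma_t)\ge p(a)/2$ for $|x|\le p(a)/C$. The normalizing constant of $P_a$ is therefore at least $p(a)^2e^{-CQ}$. Consequently,
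$$P_a(|x|>u)\le p(a)^{-2}e^{CQ-c_1u/2}\qquad\text{for }u\ge CQ^{4/\beta},$$
and $\int x^4dP_a\le C\{Q^{4/\beta}+|\log p(a)|\}^4$. Write $\mathbf 1_{\rm adm}$ for the indicator of admissibility. Because $p|\log p|^4$ is bounded with compact support,
$$
\mathbb E\Big[\mathbf 1_{\rm adm}\int\Big(\int x^4\,dP_a\Big)p(a)\,da\Big]\le C. \tag{11}
$$

**Local expansion.** Let $F_1(x)=\kappa\{f(\gamma_t)-f(a)\}$ and $F_2(x)=\kappa\{\mu(\gamma_t)-\mu(a)\}$. Both are bounded by $C|x|$ when $g$ is admissible. With (11), this proves the conditional variance bound in the proposition. Moreover,
$$\kappa^2H_g(a)=\tfrac12\iint\{F_1(x)-F_1(x')\}\{F_2(x)-F_2(x')\}\,P_a(dx)P_a(dx').$$
By Markov's inequality, conditioning $P_a$ on $|x|\le x_1$ changes this quantity by at most $Cx_1^{-2}\int x^4dP_a$.

Uniformly on $|x|\le x_1$, we have $p(\gamma_t)\to p(a)$ and $\int_0^t\Delta m(\gamma_u)\,du\to0$. By (5), on the same interval,
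$$F_1(x)=x|v_0|\,\nabla f(a)\cdot v_0+o_P(1),\qquad F_2(x)=x|v_0|\,\nabla\mu(a)\cdot v_0+o_P(1).$$
Since $\nabla f(a)$ is parallel to $v_0=\nabla g(a)$, the product of the two slopes is $w_n(a)$, where $w_n=|\nabla g|^4\,\nabla f\cdot\nabla\mu$.

Let $\Psi_{x_1}(\Xi)$ be the variance of the law on $[-x_1,x_1]$ with density proportional to $e^{\Xi}$. Bounded convergence and (11) give
$$
\limsup_n\mathbb E\Big[\mathbf 1_{\rm adm}\Big|\kappa^2\mathcal D(g)-\int w_n(a)\Psi_{x_1}(\Xi^a)p(a)\,da\Big|\Big]\le Cx_1^{-2}. \tag{12}
$$

**Averaging over treatments.** Let $\bar\Psi_{x_1}=\mathbb E\,\Psi_{x_1}(B-|\cdot|/2)$. For each fixed continuous $w$, Lemma 4 gives
$$\int w(a)\{\Psi_{x_1}(\Xi^a)-\bar\Psi_{x_1}\}p(a)\,da\longrightarrow0\quad\text{in }L^2.$$
By (5), the functions $\mathbf 1_{\rm adm}w_n$ are tight in $C(\Omega)$. Approximation by a finite net shows that the convergence holds in probability with $\mathbf 1_{\rm adm}w_n$ in place of $w$. On the event of admissibility, the integral in (12) is therefore $\bar\Psi_{x_1}\mathcal N(g)+o_P(1)$.

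**The constant.** Put
$$\mathcal L(x)=e^{B(x)-|x|/2},\qquad\bar{\mathcal L}=\int\mathcal L(x)\,dx,\qquad\hat x=\bar{\mathcal L}^{-1}\int x\mathcal L(x)\,dx.$$
The tail argument above also applies to $B-|\cdot|/2$. As $x_1\to\infty$, it gives
$$\bar\Psi_{x_1}\longrightarrow\int\mathbb E\big\{\mathcal L(x)(x-\hat x)^2/\bar{\mathcal L}\big\}\,dx .$$
We evaluate this by a standard change of measure. Under $\mathcal L(x)\,d\mathbb P$, the process $\mathcal L(x+\cdot)/\mathcal L(x)$ has the original law of $\mathcal L$, by Cameron–Martin. The integrand therefore equals $\mathbb E\{\hat x^2\mathcal L(-x)/\bar{\mathcal L}\}$, and the integral equals $\mathbb E\hat x^2$. Rubin and Song (1995) proved that $\mathbb E\hat x^2=16\zeta(3)$. Letting $x_1\to\infty$ in (12) completes the proof. ∎

## E Proofs of Corollaries 1–3

### E.1 Proof of Corollary 1

Extend the errors to the whole grid, which does not change $g_n$ on $\Omega$. Use one layer, with $h\le h_j<2h$ and $\delta_j=(nh^{d+2})^{-1/2}$. Since $s<1/(d+2)$, we have $\delta_j\le Ch^\alpha$ for some $\alpha\in(0,\min(1/2,2/d)]$.

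Form the bumps by grouping the grid points into cubes of side $h_j$. Each $Z_{jz}$ is a normalized sum of $O(nh^d)$ independent smooth terms. Inequality (2) and Sobolev embedding give Assumption 2(a).

The covariance of the error is a Riemann sum for $\sigma^2n^{-1}\varphi_h*\varphi_h$, with relative mesh $(nh^d)^{-1/d}\le Ch^{2/d}$. This gives (b) and the formula for $\kappa_n$. The marginal $\int\varphi(u,y)\,du$ is nonzero and compactly supported, so it is not harmonic. Hence $c_\varphi>0$, and (c) follows.

Finally, take $m_n=\mathbb Eg_n$. By Poisson summation, Riemann sums of smooth compactly supported functions have errors smaller than any power of the mesh. Thus $m_n-\varphi_h*g_0\to0$ in $C^2(\Omega)$, and $m_n\to g_0$. ∎

### E.2 Proof of Corollary 2

We use the finite-range construction of Bauerschmidt (2013). Take a real, even Schwartz function $F$ whose Fourier transform is supported in $[-1,1]$, normalized so that $\int_0^\infty t^{2\nu+d-1}F(t)^2dt=1$. For $\varsigma\in\{0,1\}$ and $k\neq0$,
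$$
(\varsigma+|k|^2)^{-\nu-d/2}=\int_0^\infty t^{2\nu+d}F\big(t\sqrt{\varsigma+|k|^2}\big)^2\,\frac{dt}t. \tag{13}
$$
By finite propagation speed for the Klein–Gordon equation, $F(\sqrt{t^2\varsigma+|k|^2})$ is the Fourier transform of a radial function $K_t$ supported in the unit ball. All derivatives of $K_t$ are bounded uniformly in $t\le1$. The part $t\le1$ of (13) is the spectral density of
$$(2\pi)^{d/2}\iint_{t\le1}t^{\nu-d/2}K_t\{(a-y)/t\}\,\mathcal W(dy,dt),$$
where $\mathcal W$ is white noise with intensity $dy\,dt/t$.

Multiply this field by $\sigma$ and convolve it with $\varphi_h$. Choose $J$ with $h\le h_J<2h$. Let layer $j<J$ collect $t\in(h_{j+1},h_j]$, and let layer $J$ collect $t\le h_J$. Form the bumps by restricting $y$ to cubes of side $h_j$.

The bumps are independent and Gaussian, with supports of radius $O(h_j)$. Their derivatives of each order $l$ have variance at most $C\sigma^2h_j^{2\nu-2l}$. For $j=J$, this follows by placing the derivatives on $\varphi_h$. Sobolev embedding gives Assumption 2(a), with $\delta_j=\sigma h_j^{\nu-1}$ and $\alpha=\min(1/2,\nu-1)$. Part (b) holds exactly.

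The part $t>1$ of (13) decays faster than any power of $|k|$ at infinity. For $\varsigma=1$ it defines an independent smooth field, whose contribution we place in $m_n$. Formula (1) gives the orders in Table 1. These match $\sum_{j\le J}\delta_j^2/h_j$, so (c) holds.

If $\nu>3/2$, apply Proposition 1 along an arbitrary sequence $(\sigma,h)$ with $\sigma\to0$. If $\nu\le3/2$, apply Proposition 2. ∎

### E.3 Proof of Corollary 3

**The wide limit.** Let $G$ be the continuous centered Gaussian field on $\Omega'=\{|a|\le b_0-1\}$ with covariance $\sigma^2\mathbb E\{(w\cdot a-b)_+(w\cdot a'-b)_+\}$. For fixed $h\le1$, the central limit theorem in a Sobolev space of high order shows that $g_{n,h}$ converges in law to $m_0+\varphi_h*G$ in $C^2(\Omega)$. By Lemma 1, the event in the corollary is closed in this space. By the portmanteau theorem, it suffices to show that its probability for $m_0+\varphi_h*G$ tends to zero.

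**The spectrum.** The next computation is the known link between wide networks and splines (Bach, 2023). The distributional Hessian of $(w\cdot a-b)_+$ is $ww^\top$ times surface measure on $\{w\cdot a=b\}$. Pair it with test functions supported inside $\Omega'$, apply Plancherel's identity in $b$, and use polar coordinates. This shows that $\nabla^2G$ has the spectral density $k^{\otimes4}\Sigma(k)$ there, where
$$\Sigma(k)=\frac{\sigma^2}{2\pi b_0|\mathbb S^{d-1}|}\,|k|^{-d-3}.$$
Up to a constant, this is (13) with $\varsigma=0$ and $\nu=3/2$.

**A comparison field.** Let $G'$ be the sum of three independent real Gaussian fields.

1. The first comes from the part $t\le1$ of $\Sigma$, as in Appendix E.2.
2. The second is the spectral integral for the part $t>1$, with $e^{ik\cdot a}$ replaced by $e^{ik\cdot a}-1-ik\cdot a$. It is well defined and smooth, because $|k|^4\Sigma(k)$ is integrable at zero.
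3. The third is an affine function with nondegenerate Gaussian coefficients.

By Appendix E.2, Proposition 2 applies to $m_0+\varphi_h*G'$. By (1), its leakage is asymptotic to $\kappa_h$. The required limit thus holds for $G'$.

The Hessians of $G$ and $G'$ have the same law, so the fields have the same law on $\Omega'$ modulo affine functions. The units with $b<-(b_0-1)$ are active throughout $\Omega'$, and they contribute an independent nondegenerate Gaussian affine term to $G$. For either field, the affine part therefore has an everywhere positive density given the rest. Hence the laws of $G$ and $G'$ on $C(\Omega')$ are mutually absolutely continuous, and the limit holds for $G$.

The bound (4) also shows that $G'$, and hence $G$, is almost surely $C^1$. Since $G$ scales with $\sigma$, this proves the admissibility remark in Section 3.3.

**Trained laws.** For probability laws $\mathbb Q,\mathbb P$ and an event $E$ with $0<\mathbb P(E)<1$, the data-processing inequality gives
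$$\mathbb Q(E)\le\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2}{\log\{1/\mathbb P(E)\}}.$$
This proves the last statement. ∎
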